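# The Worst-Case Loss of Monomial-wise Separable Underestimators

Claude

*Autonomous unpublished manuscript*

**Abstract** Buchheim and D'Ambrosio underestimate a polynomial over a box by adding up optimal separable underestimators of its monomials. We bound the largest factor by which the average error of this construction can exceed that of the best separable underestimator, for $n$ variables and fixed degree $d$. For even $d$, the factor has order $n^{d/2}$. For odd $d\ge5$, its order lies between $n^{d/2-\min\{1/6,\,2^{-d/5}\}}$ and $n^{d/2-2^{-24d}}$. Odd degree thus saves a power of $n$, but the exponent saved is exponentially small in $d$. For $d=3$, the factor is superlinear and at most of order $n\log^4 n$.

Replacing the monomials by any hardcoded table of $N$ polynomials of degree at most $d$ reduces the worst-case factor by at most $O((\log N)^{d/2})$. Our bounds also disprove a conjecture of O'Donnell and Zhao on almost $d$-wise uniform distributions for every odd $d\ge3$, and improve their upper bound for these $d$.

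**Keywords** Polynomial Optimization · Separable Underestimators · Non-negative Polynomials · Limited Independence

## 1 Introduction

Branch-and-bound methods for polynomial optimization often relax the objective function term by term. Buchheim and D'Ambrosio [5] do so with separable underestimators, that is, with sums of univariate polynomials. After the box is normalized to $[-1,1]^n$, their target for a polynomial $f$ of degree at most $d$ is an optimal solution of

$$\begin{array}{rl}\min & \operatorname{avg}(f-g)\\ \text{s.t.} & g(x)\le f(x)\quad\forall x\in[-1,1]^n\\ & g\text{ separable of degree at most }\bar d:=2\lceil d/2\rceil,\end{array}\tag{P}$$

where avg denotes the average over the box. Since (P) is intractable, they solve it offline for single monomials, explicitly so for $d\le4$, and add up the results. They support the quality of this sum by experiments. It remains to understand how much better an optimal underestimator can be, and how much of the difference a richer table of precomputed solutions could recover.

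Related questions have been studied for convex relaxations. For bilinear functions, the McCormick gap can exceed the convex hull gap by a factor of order $\sqrt n$, and no more [4, 12]. Errors for single monomials are bounded in [1]. The comparison in [4, 12] is two-sided, as is the Bohnenblust–Hille inequality, which bounds the absolute coefficient sum of a multilinear polynomial by $O(n^{(d-1)/2})$ times its maximum modulus [8]. Problem (P) is one-sided, and this changes the answer.

In this paper, we show that the worst-case loss of the monomial-wise approach has the same order as

$$\omega_d(n):=\max\{|h|_1 : h\text{ multilinear},\ \deg h\le d,\ h(0)=1,\ h\ge0\text{ on }\{-1,1\}^n\},$$

where $|h|_1$ is the sum of the absolute values of the non-constant coefficients. Up to logarithmic factors, no table of polynomially many entries of degree at most $d$ does better.

The quantity $\omega_d(n)$ is implicit in work on the distance between almost $d$-wise uniform and $d$-wise uniform distributions [2, 3, 15]. The best bounds we know of are due to O'Donnell and Zhao [15], and place it between the orders $n^{\lfloor d/2\rfloor}$ and $n^{d/2}$. See also [10] for the upper bound. This settles even degrees. For odd degrees, their Conjecture 1.3 amounts to saying that the lower bound is tight. We show that neither bound is tight for any odd $d\ge3$. Table 1 lists the results.

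| degree | lower bound | upper bound |
|---|---|---|
| $d$ even | $n^{d/2}$ | $n^{d/2}$ |
| $d=3$ | $n\sqrt{\log n/\log\log n}$ | $n\log^4n$ |
| $d\ge5$ odd | $n^{d/2-\min\{1/6,\,2^{-d/5}\}}$ | $n^{d/2-2^{-24d}}$ |

Table 1: Bounds on the worst-case loss and on $\omega_d(n)$, up to factors depending only on $d$.

Section 2 relates the loss to $\omega_d(n)$ and treats arbitrary tables. We construct the examples for odd degree in Section 3 and prove the upper bounds in Section 4. Section 5 contains the application to distributions, and Section 6 some open questions.

## 2 The Loss of Hardcoded Underestimators

Throughout, $d\ge2$ is fixed and $n$ is sufficiently large. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line.

Let $\operatorname{gap}(f)$ be the optimal value of (P). For $f=\sum_\alpha c_\alpha x^\alpha$, the average error of the monomial-wise underestimator and the worst-case loss are

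$$\operatorname{gap}_{\rm mon}(f):=\sum_\alpha\operatorname{gap}(c_\alpha x^\alpha),\qquad \rho_d(n):=\sup_f\frac{\operatorname{gap}_{\rm mon}(f)}{\operatorname{gap}(f)} .$$

The supremum ranges over non-separable $f$ of degree at most $d$. We write $x^S:=\prod_{i\in S}x_i$.

We use three standard inequalities for a polynomial $P$ of degree at most $D$. If its variables are independent uniform signs or standard Gaussians, hypercontractivity [14, Chapters 9 and 11] and Markov's inequality give, for $q\ge2$,

$$\|P\|_q\le(q-1)^{D/2}\|P\|_2,\qquad \Pr\big(|P|>e\,q^{D/2}\|P\|_2\big)\le e^{-q}.\tag{1}$$

For signs, $\|P\|_2$ is the Euclidean norm of the multilinear coefficients, and [14, Theorem 9.22]

$$\|P\|_2\le e^D\,\mathbb E|P|.\tag{2}$$

On the box, with a constant independent of $n$ [6],

$$\operatorname{avg}(P^2)^{1/2}\le C_D\operatorname{avg}|P|.\tag{3}$$

### 2.1 Reduction to Non-negative Polynomials

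Polynomials on $\{-1,1\}^n$ are tacitly made multilinear using $x_i^2=1$, so that the constant term equals the mean. Note that $\omega_d(n)$ is non-decreasing in both $d$ and $n$. We first recall the easy bounds.

**Lemma 1** *We have $\omega_{d+2}(2n)\ge(n-1)\,\omega_d(n)$ and $c\,n^{\lfloor d/2\rfloor}\le\omega_d(n)\le e^dn^{d/2}$.*

*Proof* Let $\ell:=n^{-1/2}\sum_ix_i$. Then $\ell^2$ has mean one and $|\ell^2|_1=n-1$. Multiplying by copies of $\ell^2$ in new variables proves both lower bounds. The upper bound follows from (2) and Cauchy–Schwarz. □

**Theorem 1** *We have $c\,\omega_d(n)\le\rho_d(n)\le C\,\omega_d(n)$.*

*Proof* If $|S|\ge2$ and $g\le ax^S$ is separable, then

$$\operatorname{avg}(ax^S-g)\ge\big|\operatorname{avg}\big((ax^S-g)x^S\big)\big|=3^{-|S|}|a| .$$

Let $h$ attain $\omega_d(n)$. Being multilinear, it is non-negative on the box, so $g=0$ shows $\operatorname{gap}(h)\le1$. By (2), its linear terms contribute at most $e^d\sqrt n$ to $|h|_1\ge n-1$. Hence $\operatorname{gap}_{\rm mon}(h)\ge c\,\omega_d(n)$.

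Conversely, let $g$ be feasible for (P), and put $F:=f-g$ and $\delta:=\operatorname{avg}F$. Separable monomials have gap zero, and $\operatorname{gap}(ax^\alpha)\le2|a|$ in general. It therefore suffices to bound the absolute coefficient sum of $F$ by $C\omega_d(n)\delta$. Consider

$$\tilde F(u):=\operatorname{avg}_x\Big(F(x)\prod_i(1+u_ix_i)\Big)=\sum_S\operatorname{avg}(Fx^S)\,u^S .\tag{4}$$

This polynomial is non-negative on the cube and has constant term $\delta$. Its degree is at most $d$, because each monomial of $F$ involves at most $d$ variables. For $|S|=d$, its coefficient of $u^S$ is $3^{-d}$ times the coefficient of $x^S$ in $F$. These monomials thus contribute at most $3^d\omega_d(n)\delta$.

Now expand $F$ in orthonormal products of Legendre polynomials. The products that occur and involve $d$ variables are multiples of the monomials just treated. There are $O(n^{d-1})$ others, each with bounded coefficient sum. By (3) and Cauchy–Schwarz, they contribute at most $Cn^{(d-1)/2}\delta\le C\omega_d(n)\delta$. □

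In particular, $\rho_d(n)=\Theta(n^{d/2})$ for even $d$, so the quartic underestimators of [5] lose a factor of order $n^2$ in the worst case. The loss also affects the bound used for pruning. The polynomial $h$ above has its minimum in $[0,1]$, whereas the minimum of its monomial-wise underestimator is at most $1-c\,\omega_d(n)$.

### 2.2 Arbitrary Tables

A *table* $\mathcal T$ of size $N$ consists of polynomials $f_1,\dots,f_N$ of degree at most $d$ in $x_1,\dots,x_n$, together with separable polynomial underestimators $g_1,\dots,g_N$ of any degree. Each representation $f=s+\sum_j\lambda_jf_j$, with $s$ separable and $\lambda\ge0$, yields the underestimator $s+\sum_j\lambda_jg_j$. Let $\operatorname{gap}_{\mathcal T}(f)$ be the infimum of the average errors obtained in this way. The method of [5] uses the table of signed monomials, of size $O(n^d)$.

**Theorem 2** *Let $\mathcal T$ be a table of size $N\ge3$ and let $f$ be multilinear of degree at most $d$. For uniformly random $\tau\in\{-1,1\}^n$, put $f_\tau(x):=f(\tau_1x_1,\dots,\tau_nx_n)$. With probability at least $1-1/N$,*

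$$\operatorname{gap}_{\mathcal T}(f_\tau)\ge c\,(\log N)^{-d/2}\operatorname{gap}_{\rm mon}(f_\tau).$$

*Consequently, the worst-case loss of $\mathcal T$ is at least $c\,(\log N)^{-d/2}\rho_d(n)$.*

*Proof* Write $f=\sum_Sc_Sx^S$ and define

$$\Lambda_\tau(F):=\sum_{2\le|S|\le d}\operatorname{sgn}(c_S)\,\tau^S\operatorname{avg}(Fx^S).$$

This functional vanishes on separable polynomials, and $\Lambda_\tau(f_\tau)\ge c\operatorname{gap}_{\rm mon}(f_\tau)$.

Let $F_j:=f_j-g_j$. By (2) applied to (4), the polynomial $\tau\mapsto\Lambda_\tau(F_j)$ has $L^2$-norm at most $e^d\operatorname{avg}F_j$. By (1) with $q=2\log N$, with probability at least $1-1/N$ we have

$$\Lambda_\tau(F_j)\le C(\log N)^{d/2}\operatorname{avg}F_j\quad\text{for all }j.$$

Applying $\Lambda_\tau$ to any representation of $f_\tau$ proves the first claim. For the second, let $f$ attain $\omega_d(n)$, and note that reflections preserve both gap and $\operatorname{gap}_{\rm mon}$. □

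## 3 Lower Bounds for Odd Degree

We look for a form $T$ of degree $d$ with large coefficient sum that is dominated by a polynomial of degree $d-1$ with small mean. For $r$ dividing $n$, the *block sums* of $x\in\{-1,1\}^n$ are obtained by splitting $x$ into $r$ equal blocks, summing each block, and multiplying by $\sqrt{r/n}$. They are independent, with mean zero and variance one.

### 3.1 Degree at Least Five

Our building block is a form that can exceed order $\sqrt r$ only where an associated quadratic is large.

**Lemma 2** *Let $j\in\{3,5\}$ and let $r$ divide $n$. On $\{-1,1\}^{jn}$ there are a $j$-linear form $G$, with $n^j$ coefficients of modulus $n^{-j/2}$, and a quadratic $Q$ such that*

$$\mathbb EQ^2\le2j,\qquad|Q|\le jn/\sqrt r,\qquad|G|\le C\sqrt r\,\big(1+|Q|/\sqrt r\big)^{j/2}.$$

*Proof* There is a $j$-linear form $E$ on $\mathbb R^r$ with coefficients $\pm1$ and

$$|E(u^1,\dots,u^j)|\le C\sqrt r\prod_i|u^i|,$$

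where $|\cdot|$ is the Euclidean norm. Indeed, random signs have this property by Hoeffding's inequality and a union bound over $\frac1{2j}$-nets of the unit sphere; see, e.g., [16].

Let $u^1,\dots,u^j$ be the vectors of block sums of $j$ disjoint groups of $n$ variables. Set

$$G:=r^{-j/2}E(u^1,\dots,u^j),\qquad Q:=r^{-1/2}\Big(\sum_i|u^i|^2-jr\Big).$$

The square of a block sum has variance at most two, which bounds $\mathbb EQ^2$. The other two bounds follow from $|u^i|^2\le n$ and $|u^i|^2/r\le j+|Q|/\sqrt r$. □

One block suffices for degree five. For larger degrees, we multiply cubic blocks whose ranks $r$ grow doubly exponentially.

**Theorem 3** *For odd $d\ge5$, we have $\omega_d(n)\ge c\,n^{d/2-\min\{1/6,\,2^{-d/5}\}}$. In particular, $\omega_5(n)\ge c\,n^{7/3}$.*

*Proof* First let $d=5$. Apply Lemma 2 with $j=5$ and $n=r^3$. Then

$$\big(|Q|/\sqrt r\big)^{5/2}\le\frac{Q^2}{r}\sqrt{5n/r}=\sqrt5\,Q^2 .$$

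Hence $1+Q^2+c\,r^{-1/2}G$ is non-negative. Its mean is at most 11, so $\omega_5(5n)\ge c\,n^{5/2-1/6}$.

Next let $d=12s+1$ with $s\ge1$, and put $k:=4s$. For an integer $K\ge2$, define

$$a_i:=K^{2^{i-1}}\quad(1\le i\le k+1),\qquad n:=a_{k+1}^2 .$$

For $i\le k$, take $G_i,Q_i$ from Lemma 2 with $j=3$ and $r=a_i^4$, which divides $n$. Use disjoint variables for different $i$, and let $\ell$ be as in Lemma 1 on $n$ further variables. Put

$$T:=\ell\,G_1\cdots G_k,\qquad p:=1+\ell^{12s}+\sum_{i=1}^k\big(G_i^{4s}+Q_i^{6s}\big).$$

Then $T$ is $d$-linear with $|T|_1=n^{d/2}$. Moreover, $\deg p\le d-1$, and $\mathbb Ep\le C$ by (1).

Fix a point of the cube and let $L:=p^{1/(12s)}$. At this point,

$$|\ell|\le\min\{L,a_{k+1}\},\qquad|G_i|\le L^3,\qquad|Q_i|\le L^2 .$$

If $a_i\le L$, Lemma 2 gives the better estimate

$$|G_i|\le Ca_i^2\big(1+L^2/a_i^2\big)^{3/2}\le CL^3/a_i .$$

Let $t$ be the number of $i\le k$ with $a_i\le L$. Then $|\ell|\le a_{t+1}=Ka_1\cdots a_t$, and hence

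$$|T|\le Ka_1\cdots a_t\cdot\frac{CL^{3k}}{a_1\cdots a_t}=CKp .$$

Thus $p+cT/K\ge0$, which proves $\omega_d(dn)\ge c\,n^{d/2-2^{-4s-1}}$.

In both constructions, consecutive admissible values of $n$ have bounded ratio, so the bounds hold for all large $n$. By Lemma 1, a bound $\omega_d(n)\ge c\,n^{d/2-\theta}$ passes from $d$ to $d+2$ with the same $\theta$. This gives $\theta=1/6$ for $5\le d\le11$, where $1/6\le2^{-d/5}$. For $12s+1\le d\le12s+11$, it gives $\theta=2^{-4s-1}\le\min\{1/6,2^{-d/5}\}$. □

### 3.2 Cubic Polynomials

In degree three, we add forms that act on well-separated scales.

**Theorem 4** *We have $\omega_3(n)\ge c\,n\sqrt{\log n/\log\log n}$.*

*Proof* Let $n$ be a power of two, and let $k$ be the largest power of two with $k(4k)^k\le n$. Then $k\ge c\log n/\log\log n$. We use variables $x,y\in\{-1,1\}^n$ and $z^1,\dots,z^k\in\{-1,1\}^{n/k}$.

For $s=1,\dots,k$, put $t_s:=(4k)^s$ and $r_s:=n/(kt_s)$. Let $Y_s,Z_s\in\mathbb R^{r_s}$ be the vectors of block sums of $y$ and $z^s$, and let $H_s$ be a Hadamard matrix of order $r_s$. Define

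$$B:=\sum_s\frac{Y_s^\top H_sZ_s}{t_s^{1/2}r_s^{3/2}},\qquad R:=\Big(\sum_s\frac{|Y_s|^2+|Z_s|^2}{r_s}\Big)^{1/2}.$$

All $n^2$ coefficients of $B$ have modulus $kn^{-3/2}$, and $R^2$ is a quadratic with mean $2k$.

We have $|Y_s|^2/r_s\le kt_s$ and $|Z_s|^2/r_s\le t_s$, and $H_s$ has spectral norm $\sqrt{r_s}$. So the $s$-th term of $B$ has modulus at most

$$\min\big\{\sqrt{kt_s},\ R,\ R^2/\sqrt{t_s}\big\}.$$

By summing geometric series, the terms with $\sqrt{kt_s}\le R$ contribute at most $2R$, as do those with $\sqrt{t_s}\ge R$. At most one term remains. Hence $|B|\le5R$, and

$$h:=k\,\ell(x)^2+R^2+\tfrac25\sqrt k\,\ell(x)B\ \ge\ \big(\sqrt k\,|\ell(x)|-R\big)^2\ge0 .$$

The mean of $h$ is $3k$, and its cubic coefficients have absolute sum $\frac25k^{3/2}n$. Thus $\omega_3(3n)\ge\frac2{15}n\sqrt k$. □

## 4 Upper Bounds for Odd Degree

We now show that the exponential decay in Theorem 3 is the true behaviour. The plan is to evaluate a non-negative polynomial at random points whose moments of order $i$ have size at most about $L^i$. For large $L$, the part of degree $d$ would then outweigh the even part, unless it is small.

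### 4.1 Gaussian Test Points

Let $d\ge3$ be odd and let $h$ attain $\omega_d(n)$. Its terms of degree less than $d$ contribute at most $Cn^{(d-1)/2}$ to $|h|_1$. Partition the variables at random into $d$ classes, and let $T$ consist of the terms with one variable from each class. For some partition,

$$\omega_d(n)\le C|T|_1+Cn^{(d-1)/2}.\tag{5}$$

Pad each class with dummy variables to size $n$. Let $p$ consist of the terms of $h$ having even degree in every class. Multiply each class by a sign, and average over the sign vectors with a prescribed product. This turns $h$ into $p\pm T$. Hence

$$|T|\le p\ \text{ on }[-1,1]^{dn},\qquad\deg p\le d-1,\qquad p(0)=1,\qquad\|p\|_2,\|T\|_2\le e^d .$$

Put $\eta:=e^{-1}((d+3)\log n)^{-(d-1)/2}$.

**Lemma 3** *Let the coordinates of $X=(X^1,\dots,X^d)\in\mathbb R^{dn}$ be polynomials of degree at most $d-1$ in standard Gaussians, each with second moment at most one. Then $\mathbb ET(\eta X)\le\mathbb Ep(\eta X)+1$.*

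*Proof* By (1), the point $\eta X$ leaves the box with probability at most $dn^{-d-2}$. By (1) and Hölder's inequality, each monomial of degree at most $d$ in $\eta X$ has $L^2$-norm at most $C$. So $(p-T)(\eta X)$ has $L^2$-norm at most $Cn^{d/2}$. It is non-negative inside the box, and Cauchy–Schwarz shows that its mean is at least $-C/n$. □

### 4.2 Regular Tensors

For $J\subseteq\{1,\dots,d\}$, a *$J$-tensor* is an array $A$ indexed by $\{1,\dots,n\}^J$. We call the elements of $J$ its *legs*, and identify $T$ with its coefficient tensor. Let $|A|$ be the Euclidean norm. For $R\subseteq J$, let $\|A\|_R=\|A\|_{J\setminus R}$ be the spectral norm of $A$ as a matrix whose rows are indexed by the legs in $R$. We always have $\|A\|_R\le|A|$.

Call $A$ *flat* if fixing any one index leaves an array of Euclidean norm at most $n^{-1/2}$. A flat tensor satisfies $|A|\le1$. Flatness is preserved by tensor products, and by contracting some of the legs with a tensor of norm one.

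Consider a singular value decomposition across a proper non-empty subset $S\subset J$,

$$A=\sum_\alpha\sigma_\alpha B_\alpha\otimes B'_\alpha,$$

where $A$ is flat and the $B_\alpha$ are $S$-tensors. We need two facts.

**(F1)** Every subsum $A'$ arises from $A$ by an orthogonal projection acting on the legs in $S$, and also by one acting on the legs in $J\setminus S$. Hence $A'$ is flat, and $\|A'\|_U\le\|A\|_U$ whenever $U\subseteq S$, $U\supseteq S$, or $U\cap S=\emptyset$.

**(F2)** The tensors $\sigma_\alpha B_\alpha$ and $\sigma_\alpha B'_\alpha$ are contractions of $A$ with unit tensors. Hence they are flat, and $\sigma_\alpha\|B_\alpha\|_W\le\|A\|_W$ for $W\subseteq S$. The analogous bound holds for $B'_\alpha$. Since spectral norms multiply under tensor products, every $U\subseteq J$ satisfies

$$\sigma_\alpha\|B_\alpha\otimes B'_\alpha\|_U\le\min\{\|A\|_{U\cap S},\ \|A\|_{U\setminus S}\}.$$

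For $L\ge1$, a flat $J$-tensor is *$L$-regular* if it has a leg $o$ such that

$$\|A\|_R\le C_1L^{-2|R|}\quad\text{for all }R\subseteq J\setminus\{o\}.$$

Here $C_1\ge1$ depends only on $d$ and is fixed by the proof of Lemma 5. The use of small contractions to control Gaussian polynomials goes back to [13].

**Lemma 4** *Let $\mathcal J$ be a partition of $\{1,\dots,d\}$, let $1\le L\le n^{1/(2d)}$, and let $A_J$ be an $L$-regular $J$-tensor for each $J\in\mathcal J$. Then $\langle T,\bigotimes_JA_J\rangle\le C\eta^{-d}/L$.*

*Proof* For each block $J$ with distinguished leg $o$, let the $X^i$, $i\in J\setminus\{o\}$, be independent standard Gaussian vectors. Let $X^o$ be $L^{|J|}$ times the contraction of $A_J$ with these vectors. Different blocks are independent. By flatness, the coordinates of $X^o$ have second moment at most $L^{2d}/n\le1$. So Lemma 3 applies, and

$$\mathbb ET(\eta X)=\eta^dL^d\Big\langle T,\bigotimes_JA_J\Big\rangle .$$

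It remains to show that $\mathbb Ep(\eta X)\le CL^{d-1}$.

Fix a block $J$ and degrees $b_i$, $i\in J$, with sum $b\le d-1$. Consider the vector of expectations of all multilinear monomials of degree $b_i$ in each $X^i$. We claim that its Euclidean norm is at most $CL^b$.

Expand the $b_o$ factors from $X^o$ and apply Wick's formula. This gives a bounded number of pairings of Gaussian factors. Two explicit factors of the monomial cannot be paired, since they are distinct variables. Each pairing therefore contributes $L^{b_o|J|}$ times an entry of a tensor built from $b_o$ copies of $A_J$. In this tensor, some number $v$ of pairs of legs is contracted. Each pair joins two different copies and avoids the leg $o$. The $b=b_o|J|-2v$ remaining legs carry the indices of the monomial.

Attach the copies one at a time. A copy joined to the earlier ones along a set $R$ of its legs multiplies the Euclidean norm by at most $\|A_J\|_R\le C_1L^{-2|R|}$. The resulting tensor thus has norm at most $CL^{-2v}$, which proves the claim.

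By independence, these norms multiply over the blocks. Since $\deg p\le d-1$ and $\|p\|_2\le e^d$, Cauchy–Schwarz gives $\mathbb Ep(\eta X)\le CL^{d-1}$. □

### 4.3 Decomposing a Flat Tensor

We decompose a flat tensor into regular tensors and products. Decompositions of this kind appear in [7, 11], and our first step is the greedy procedure of [9]. The feature we need is that the cost of a product depends only on the number of legs of its smaller factor. For a proper non-empty subset $R\subset J$, put

$$m(R):=\min\{|R|,|J\setminus R|\},\qquad\kappa(R):=2^{12\sqrt{m(R)}}.$$

An *$R$-product* is the product of a flat $R$-tensor and a flat $(J\setminus R)$-tensor.

**Lemma 5** *Let $L\ge1$. Every flat $J$-tensor is the sum of at most $C$ tensors that are $L$-regular and, for each $R$, a linear combination of $R$-products with absolute coefficient sum at most $CL^{\kappa(R)-1}$.*

*Proof* Let $j:=|J|$. For $j=1$, every flat tensor is regular. So let $j\ge2$, and put $s:=\lfloor\sqrt j\rfloor\le j/2$. Since $m^2\le8^{\sqrt m}$, we have

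$$24m^2\,16^{\sqrt m}\le2^{12\sqrt m}-1\quad\text{for }m\ge1.\tag{6}$$

*Step 1: greedy removal.* As long as some non-empty $R$ with $|J\setminus R|>s$ has $\|A\|_R>L^{-2|R|}$, remove the leading singular term across $R$. This preserves flatness and lowers $|A|^2$ by more than $L^{-4|R|}$. By (F2), the removed term is an $R$-product times a coefficient of at most $L^{2|R|}$. The coefficient sum for $R$ is therefore at most $L^{6|R|}$. As $|J\setminus R|>\sqrt j$, we have $|R|\le m(R)^2$, so this sum is within the claimed bound by (6). The remainder $A^0$ is flat and satisfies

$$\|A^0\|_R\le L^{-2|R|}\quad\text{whenever }|J\setminus R|>s.\tag{7}$$

*Step 2: small sets.* Put $\gamma_i:=L^{-2j\,4^{s-i}}$ for $0\le i\le s$, so that $\gamma_{i-1}=\gamma_i^4$. We maintain a list of flat *pieces* with sum $A^0$. Each piece carries a family of *marked* subsets of $J$, and a leg is *free* for the piece if it lies in no marked set. Initially, $A^0$ is the only piece and nothing is marked. Say that $R$ *cuts* $F$ if $F\cap R$ and $F\setminus R$ are both non-empty.

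Process the sets $S\subset J$ with $1\le|S|\le s$ in order of non-decreasing size. For each current piece $A$, do the following.

- If $S$ has no free leg or cuts a marked set, leave $A$ unchanged.
- Otherwise, let $H$ be the sum of the singular terms of $A$ across $S$ with $\sigma_\alpha>\gamma_{|S|}$. Replace $A$ by $H$ and $A-H$. Both inherit the marks of $A$, and $S$ is additionally marked for $H$.

There are at most $2^d$ rounds, so the number of pieces stays bounded. The marked sets of a piece are pairwise nested or disjoint. We claim that every piece $A$ has the following properties, with a constant $C$ that may grow in each round.

1. If $U$ has been processed and contains a free leg, then $\|A\|_U\le C\gamma_{|U|}$.
2. If $F$ is marked, then $A=\sum_\alpha B_\alpha\otimes A_\alpha$ with at most $\gamma_{|F|}^{-2}$ orthonormal $F$-tensors $B_\alpha$. Each $\gamma_{|F|}B_\alpha$ is flat, and $\|B_\alpha\|_W\le C\gamma_{|F|}^3$ for all proper non-empty $W\subset F$.
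3. For all $R\subseteq J$, we have $\|A\|_R\le\|A^0\|_R+C\gamma_s$.

Since $|A_\alpha|\le1$, Property 2 implies

$$\|A\|_R\le C\gamma_{|F|}\quad\text{if }R\text{ cuts a marked set }F.\tag{8}$$

The properties hold initially. If a piece is left unchanged, only Property 1 for $U=S$ is new. It is either vacuous or follows from (8), since $|F|\le|S|$. Now suppose that $A$ is split.

*Property 2.* An old marked set $F$ is contained in $S$ or disjoint from it. By (F1), both new pieces arise from projections acting only on legs outside $F$, so the same $B_\alpha$ still work. For the new mark $S$, the tensor $H$ has at most $\gamma_{|S|}^{-2}$ terms, and $\gamma_{|S|}B_\alpha$ is flat by (F2). Let $W\subset S$ be proper and non-empty. One of $W$ and $S\setminus W$ contains a leg that is free for $A$, and this set has already been processed. Property 1 for $A$ and (F2) give

$$\|B_\alpha\|_W=\|B_\alpha\|_{S\setminus W}\le C\gamma_{|S|-1}/\gamma_{|S|}=C\gamma_{|S|}^3 .$$

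*Property 3.* If $R$ cuts $S$, then $\|H\|_R\le C\gamma_s$ by (8), and the triangle inequality handles $A-H$. Otherwise, (F1) applies.

*Property 1.* For $U=S$, it is vacuous for $H$ and holds by construction for $A-H$. Let $U$ be an earlier set with a free leg. If $U\subseteq S$ or $U\cap S=\emptyset$, use (F1). Otherwise, $U\cap S$ and $U\setminus S$ are proper subsets of $U$, and one of them contains a free leg. By (F2) and $|U|\le|S|$,

$$\|H\|_U\le\gamma_{|S|}^{-2}\cdot C\gamma_{|U|-1}\le C\gamma_{|U|}^2 .$$

The triangle inequality again handles $A-H$. This proves the claim.

*Step 3: the final pieces.* Suppose that a final piece $A$ has a free leg $o$, and let $R\subseteq J\setminus\{o\}$. If $|J\setminus R|\le s$, Property 1 for $J\setminus R$ gives $\|A\|_R\le CL^{-2j}$. Otherwise, Property 3 and (7) give $\|A\|_R\le CL^{-2|R|}$. So $A$ is $L$-regular.

If $A$ has no free leg, its maximal marked sets partition $J$ into sets of size at most $j/2$. Some union $R$ of them satisfies $j/4\le|R|\le3j/4$. Expand $A$ in the products of the tensors $B_\alpha$ that Property 2 provides for the sets making up $R$. There are at most $\gamma_1^{-2j}$ terms. In each, the $R$-factor becomes flat when multiplied by $\gamma_1^j$. The other factor is flat, being a contraction of $A$ with a unit tensor. Hence $A$ is a combination of $R$-products with coefficient sum at most

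$$\gamma_1^{-3j}=L^{6j^24^{s-1}} .$$

Since $j\le4m(R)$, the exponent is at most $\kappa(R)-1$ by (6). □

### 4.4 Arbitrary Odd Degree

**Theorem 5** *For odd $d\ge3$, we have $\omega_d(n)\le C\,n^{d/2-2^{-24d}}$.*

*Proof* For a partition $\mathcal J$ of $\{1,\dots,d\}$, let $\nu(\mathcal J)$ be the maximum of $\langle T,\bigotimes_JA_J\rangle$ over flat tensors $A_J$. Define

$$\Phi(\mathcal J):=24\sum_{J\in\mathcal J}\big(|J|-\sqrt{|J|}\big),\qquad L_{\mathcal J}:=n^{2^{-\Phi(\mathcal J)}/(2d)} .$$

Suppose that $\mathcal J'$ arises by splitting a block $J$ into $R$ and $J\setminus R$. For $m\le m'$, we have $\sqrt m+\sqrt{m'}-\sqrt{m+m'}\ge\frac12\sqrt m$. Thus $\Phi$ drops by at least $12\sqrt{m(R)}$, and

$$L_{\mathcal J'}\ge L_{\mathcal J}^{\kappa(R)}.\tag{9}$$

Apply Lemma 5 with $L=L_{\mathcal J}$ to the tensors $A_J$, one block at a time. Terms containing an $R$-product are bounded in terms of $\nu(\mathcal J')$. Boundedly many products of regular tensors remain, and Lemma 4 applies to them. We obtain

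$$\nu(\mathcal J)\le\frac{C\eta^{-d}}{L_{\mathcal J}}+C\sum_{\mathcal J'}L_{\mathcal J}^{\kappa(R)-1}\,\nu(\mathcal J'),$$

where the sum ranges over all splits of one block. By (9) and induction, starting from the partition into singletons, $\nu(\mathcal J)\le C\eta^{-d}/L_{\mathcal J}$ for every $\mathcal J$.

For the partition with a single block, $L_{\mathcal J}\ge n^{2\cdot2^{-24d}}$, because $2^{24\sqrt d}\ge4d$. The tensor $n^{-d/2}\operatorname{sgn}(T)$ is flat, so

$$|T|_1\le C\eta^{-d}\,n^{d/2-2\cdot2^{-24d}} .$$

As $\eta^{-d}$ is polylogarithmic in $n$, the result follows from (5). □

### 4.5 Cubic Polynomials

For $d=3$, a direct argument gives the exact exponent.

**Theorem 6** *We have $\omega_3(n)\le Cn\log^4n$.*

*Proof* Here $p=1+\sum_{i=1}^3(x^i)^\top Q_ix^i$, with matrices $Q_i$ of zero diagonal. Suppose that the second moment matrices $M_i$ of random vectors $X^i$ satisfy $M_i\preceq2tI$. Apply Lemma 3 to independent centered Gaussian vectors with covariances $I-M_i/(2t)$. This gives $0\le2-\eta^2\sum_i\langle Q_i,M_i\rangle/(2t)$, and hence

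$$\mathbb Ep(\eta X)\le1+4t.\tag{10}$$

Let $A:=\operatorname{sgn}(T)/n$. Let $\Sigma_i$ be the Gram matrix of the $n$ slices of $A$ obtained by fixing its $i$-th index. Its diagonal entries are at most one, so its eigenvalues are at most $n$. Assign level $0$ to eigenvalues below $2$, and level $s\ge1$ to those in $[2^s,2^{s+1})$.

Decompose $A$ according to the levels on its three legs. Group the terms by their smallest level $s$ and by the first leg attaining it. This writes $A$ as a sum of $O(\log n)$ tensors. Up to a permutation of the legs, each has the form

$$\Psi=(P_1\otimes P_2\otimes P_3)A .$$

Here $P_3$ is the spectral projection of $\Sigma_3$ onto level $s$, and $P_1,P_2$ are spectral projections of $\Sigma_1,\Sigma_2$ involving only levels at least $s$.

Put $t:=2^s$. For independent standard Gaussian vectors $g,g'$, define

$$X^1:=\sqrt t\,P_1g,\qquad X^2:=\sqrt t\,P_2g',\qquad X^3:=\Psi(g,g',\cdot).$$

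For $i=1,2$, we have $M_i=tP_i$. Thus $M_i\preceq\Sigma_i$ if $s\ge1$, and $M_i\preceq I$ if $s=0$. Moreover, $M_3\preceq P_3\Sigma_3P_3\preceq\Sigma_3$. So all coordinates have second moment at most one, and $M_i\preceq2tI$ for all $i$. Lemma 3 and (10) give

$$\eta^3t\,\langle T,\Psi\rangle=\mathbb ET(\eta X)\le2+4t\le6t .$$

Summing over $\Psi$ yields $|T|_1/n\le C\eta^{-3}\log n\le C\log^4n$. The result follows from (5). □

## 5 Almost $d$-wise Uniform Distributions

A distribution on $\{-1,1\}^n$ is *$(\varepsilon,d)$-wise uniform* if $|\mathbb Ex^S|\le\varepsilon$ for $1\le|S|\le d$. It is *$d$-wise uniform* if this holds with $\varepsilon=0$. Let $\Delta_d(n,\varepsilon)$ be the largest total variation distance from an $(\varepsilon,d)$-wise uniform distribution to the set of $d$-wise uniform ones.

O'Donnell and Zhao [15] prove $\Delta_d(n,\varepsilon)\le e^dn^{d/2}\varepsilon$ and conjecture $\Delta_d(n,\varepsilon)=O(n^{\lfloor d/2\rfloor}\varepsilon)$. The upper bound below is their mixing argument. The lower bound shows that this argument loses only a constant.

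**Theorem 7** *For all $\varepsilon>0$, we have $\Delta_d(n,\varepsilon)\le\varepsilon\,\omega_d(n)$. If $\varepsilon\le\frac12e^{-d}n^{-d/2}$, then also $\Delta_d(n,\varepsilon)\ge\varepsilon\,\omega_d(n)/(16e^{2d})$.*

*Proof* Write $\omega:=\omega_d(n)$. Every vector $(b_S)_{1\le|S|\le d}$ with $|b_S|\le1/\omega$ is the moment vector of a distribution. Otherwise, a separating hyperplane would give a non-negative $h$ with $|h|_1>\omega\,h(0)$. We can therefore cancel the moments of an $(\varepsilon,d)$-wise uniform distribution by mixing in another distribution with weight $\varepsilon\omega/(1+\varepsilon\omega)$. This proves the upper bound.

For the lower bound, let $h=\sum_Sh_Sx^S$ attain $\omega$. Put $M:=16e^{2d}$ and $\Gamma:=\{x:h(x)\le M\}$. Under the uniform distribution, $\Gamma^c$ has probability at most $1/M$. For a multilinear $P=\sum_SP_Sx^S$ of degree at most $d$, Cauchy–Schwarz and (2) give

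$$\mathbb E\big(|P|1_{\Gamma^c}\big)\le\tfrac14e^{-d}\|P\|_2,\qquad\mathbb E\big(|P|1_\Gamma\big)\ge\tfrac34e^{-d}\|P\|_2 .$$

By the assumption on $\varepsilon$, the functional

$$\Lambda(P):=\mathbb E(P1_{\Gamma^c})+\varepsilon\sum_{S\ne\emptyset}\operatorname{sgn}(h_S)P_S$$

thus satisfies $|\Lambda(P)|\le\mathbb E(|P|1_\Gamma)$. By the Hahn–Banach theorem, $\Lambda(P)=\mathbb E(wP)$ for a function $w$ supported on $\Gamma$ with $|w|\le1$. The function $\varphi:=1_\Gamma+w$ is non-negative, and

$$\mathbb E(\varphi P)=\mathbb EP+\varepsilon\sum_{S\ne\emptyset}\operatorname{sgn}(h_S)P_S .$$

Hence $\varphi$ is the density of an $(\varepsilon,d)$-wise uniform distribution supported on $\Gamma$. Under it, $\min\{h,M\}$ has mean $1+\varepsilon\omega$. Under any $d$-wise uniform distribution, the mean is at most one. As this function takes values in $[0,M]$, the distance is at least $\varepsilon\omega/M$. □

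By Theorems 3 and 4, the conjecture fails for every odd $d\ge3$, and it fails by a power of $n$ for $d\ge5$. By Theorem 6, it holds up to logarithmic factors for $d=3$. Theorem 5 improves the upper bound of [15] by a power of $n$ for every odd $d\ge3$.

## 6 Conclusions and Future Directions

An optimal separable underestimator can beat the monomial-wise one by a factor of order $n^{d/2}$ for even $d$. The worst-case factor is $n^{1+o(1)}$ for $d=3$ and $n^{d/2-2^{-\Theta(d)}}$ for odd $d\ge5$. Larger tables recover little of this. To reduce the worst-case loss by a factor $n^\delta$, a table of polynomials of degree at most $d$ needs at least $\exp(c\,n^{2\delta/d})$ entries. These are worst-case statements about a single box, and they do not conflict with the good performance reported in [5] on random instances.

We have not determined the exact exponent for any individual odd $d\ge5$, and we made no attempt to optimize the constants in Theorems 3 and 5. The logarithmic factor for cubics is also open, as is the best dependence on $\log N$ in Theorem 2.
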